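# Estimating the Number of Queries Needed to Learn a Hidden Subgraph

Claude

*Autonomous unpublished manuscript*

## Abstract

A labeled copy of a known graph $G$ on $n$ vertices is to be identified by asking, deterministically and non-adaptively, whether given sets of vertices contain an edge. Alon and Asodi treated stars and cliques, and asked for a general way to estimate the number of queries.

We define a parameter $\varphi(G)$ and show that $O(\varphi(G)\log^2 n)$ queries always suffice. This is optimal up to a polylog $n$ factor if $G$ has $k\le\sqrt n$ non-isolated vertices and one of three conditions holds: $G$ has a matching of size $\Omega(k)$, its maximum degree $\Delta$ is $O(\sqrt{e(G)})$, or every edge has an end of degree $\Omega(\Delta)$. The statement is false if either the bound on $k$ or the structural assumption is dropped.

With no bound on $k$, we obtain an equally precise formula for graphs with $O(k)$ edges and $\Delta=O(\sqrt k)$. That formula holds for every $G$ if the hidden graph may be any subgraph of a copy of $G$. Finally, every graph with $k\le\sqrt n$ requires $k^{3/2}/\mathrm{polylog}\,n$ queries, and the exponent is best possible.

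## 1 Introduction

Let $\mathcal H$ be a family of graphs on $V=\{1,\dots,n\}$ that is closed under isomorphism. A *query* is a set $F\subseteq V$, and its answer tells us whether $F$ contains an edge of the hidden member of $\mathcal H$. Write $q(\mathcal H)$ for the least size of a family of queries whose answers distinguish any two members of $\mathcal H$. For a graph $G$ on $V$, let $\mathcal H_G$ be the family of its copies, and let $\mathcal H_G^-$ be the family of all subgraphs of these copies. We denote by $k$ the number of non-isolated vertices of $G$.

The model comes from genome sequencing [3, 7]. Alon, Beigel, Kasif, Rudich and Sudakov [3] proved that $q(\mathcal H_G)=\Theta(n^2)$ when $G$ has bounded degrees and a matching of linear size. Alon and Asodi [2] showed that, up to polylogarithmic factors, the answer is $\min\{k^3,n^2\}$ for a non-spanning star and $\min\{k^2,n\}$ for a non-spanning clique. The family of all graphs with $m$ edges is also well understood, see [1] and its references, and see [5] for adaptive algorithms.

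Much less is known for a general $G$. A lower bound $\Omega(n^2/\alpha(G)^2)$ is proved in [2] under a mild assumption, but it gives nothing when the independence number $\alpha(G)$ is linear. Kameli [8] gave an upper bound of order $e(G)\Delta(G)k\log n$, which is already off by a factor of $k^2$ for cliques. Alon and Asodi asked for a way to estimate $q(\mathcal H_G)$ for every $G$, and in particular for a description of the graphs that need order $n^2$ queries.

We propose such an estimate, a parameter $\varphi(G)$ defined in terms of degrees, neighbourhoods and partial vertex covers. For every $G$ we show that $q(\mathcal H_G)=O(\varphi(G)\log^2n)$. For $k\le\sqrt n$ we prove a matching lower bound, up to a polylogarithmic factor and the square of an explicit measure $\gamma(G)$ of irregularity. This measure is bounded for regular graphs, dense graphs, graphs with a matching of size $\Omega(k)$, graphs with $\Delta=O(\sqrt{e(G)})$, biregular bipartite graphs and complete multipartite graphs (isolated vertices being ignored). For every graph with $k\le\sqrt n$ we prove a lower bound of $k^{3/2}/\mathrm{polylog}\,n$. It is essentially attained by $\sqrt k$ stars of equal size.

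Two of our results hold for all $k\le n$. Put
$$\psi(G)=\min_{C\subseteq V}\big(|C|^2+\Delta(G)^2+e(G)\big)\big(|C|+\Delta(G)+v(G-C)\big),$$
where $v(\cdot)$ counts non-isolated vertices. For every nonempty $G$, the value of $q(\mathcal H_G^-)$ is $\min\{\psi(G),n^2\}$ up to a polylogarithmic factor. The same is true of $q(\mathcal H_G)$ if $e(G)=O(k)$ and $\Delta(G)=O(\sqrt k)$. In both settings this characterizes the graphs for which asking all pairs is optimal up to such a factor.

The problem is not settled here for all graphs, and $\varphi$ cannot settle it. We construct graphs for which a non-uniform choice of queries beats $\varphi(G)$ by a power of $k$, even when $n=k^2$.

Section 2 defines $\varphi$ and proves the basic bounds. Section 3 treats subgraphs and sparse graphs, Section 4 the copies of a graph with $k\le\sqrt n$, and Section 5 the exceptional construction. Section 6 lists some open problems.

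Throughout, $n$ is large, logarithms are in base 2 and $\ell=\lfloor\log n\rfloor+1$. A graph is identified with its edge set. We write $\tau(H)$ for the minimum size of a vertex cover, $V(B)$ for the set of ends of the pairs in $B$, and $N_H[X]$ for $X$ together with its neighbours.

## 2 General Families

**Definition 2.1** For a graph $H$, let $\theta(H)$ be the least positive integer $t$ such that some set of at most $t$ vertices meets all but at most $t^2$ edges. Let
$$\kappa_H(t)=\min_{|C|\le t}\big(|C|+v(H-C)\big).$$
The *scale* of a non-edge $xy$ of $H$ is $\max\{\theta(H),d_H(x),d_H(y)\}$. For an integer $t$, a *$t$-probe* for $H$ is a nonempty set $B$ of non-edges, all of scale at most $t$, with $\Delta(B)\le t$ and $|B|\le t^2$. Its *cost* is
$$\frac{t^2}{|B|}\Big(\kappa_H(t)+|N_H[V(B)]|\Big).$$
For $H\ne H'$, let $\varphi(H,H')$ be the least cost of a probe for one of these graphs that consists of edges of the other. Let $\varphi(\mathcal H)$ be the maximum of $\varphi(H,H')$ over distinct $H,H'\in\mathcal H$, and put $\varphi(G)=\varphi(\mathcal H_G)$.

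A random set of density about $1/t$ contains a pair of $B$ and no edge of $H$ with probability about $|B|/t^2$. The second factor in the cost counts the vertices whose positions can affect this event.

The function $\kappa_H$ is non-increasing, $\tau(H)\le\kappa_H(t)\le v(H)$, and $\theta(H)\le\max\{1,\tau(H)\}$. Hence
$$\kappa_H(t)+|N_H[V(B)]|\ \ge\ \text{the scale of any pair in }B. \tag{1}$$
If $v(H),v(H')\le k$, then a $t$-probe $B\subseteq H'$ costs at most $3kt^2/|B|$. If in addition the graphs differ in $m$ pairs, the larger of $H\setminus H'$ and $H'\setminus H$ is a $k$-probe, so
$$\varphi(H,H')\le 6k^3/m. \tag{2}$$
When two graphs differ in a pair $e$, we write $t(e)$ for its scale in the graph that does not contain it.

**Theorem 2.2** *Let $\mathcal H$ be closed under isomorphism, and let $H_0,H_1\in\mathcal H$ differ in $m\ge1$ pairs.*

*(a) If $\mathcal H$ has at most $n^2$ isomorphism types, then $q(\mathcal H)=O(\varphi(\mathcal H)\log^2n)$.*

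*(b) $q(\mathcal H)\ge\min\{\varphi(H_0,H_1),n^2\}/(m\log n)^{100}$.*

*(c) If $v(H_0),v(H_1)\le\sqrt n$ and each of the $m$ pairs has $t(e)\ge100m$, then $q(\mathcal H)\ge\varphi(H_0,H_1)/\log^{100}n$.*

We begin with the upper bound. Let $S$ be a vertex cover of $H$. Call $F$ an *$S$-witness* for $(H,H')$ if $F\cap S$ contains an edge of $H'$, no edge of $H$, and no vertex with an $H$-neighbour outside $S$. Such a set $F$ contains no edge of $H$.

**Lemma 2.3** *Let $\mathcal H$ have at most $n^2$ isomorphism types, let $\Phi\ge1$, and fix a distribution on subsets of $V$. There are $O(\Phi\log n)$ queries that include an $S$-witness for $(H,H')$ whenever $H,H'\in\mathcal H$ and a random set is such a witness with probability at least $|S|/\Phi$.*

**Proof:** The collection of $S$-witnesses is determined by $S$, the types of $H$ and $H'$, and the restrictions to $S$ of isomorphisms from $H$ and $H'$ to fixed representatives. For $|S|=s\ge2$ there are thus at most $n^{4+3s}\le n^{5s}$ collections. Each relevant one is missed by $\lceil7\Phi\ln n\rceil$ independent samples with probability at most $n^{-7s}$. □

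The next proposition implies Theorem 2.2(a). Its probability estimate extends one used by Angluin and Chen [5] for a single pair.

**Proposition 2.4** *For $\mathcal H$ and $\Phi$ as above there are $O(\Phi\log^2n)$ queries with the following property. If $H,H'\in\mathcal H$ and $H'$ contains a probe for $H$ of cost at most $\Phi$, then some query contains an edge of $H'$ and none of $H$.*

**Proof:** Let $B$ be such a $t$-probe. We may assume $t\le n$. Let $C_1$ and $C_2$ attain $\theta(H)$ and $\kappa_H(t)$. Let $S$ consist of $C_1\cup C_2\cup N_H[V(B)]$ and the non-isolated vertices of $H-C_2$. By (1), $|S|\le2\Phi|B|/t^2$.

Put each vertex in $F$ independently with probability $p$, a power of 2 with $1/(32t)<p\le1/(16t)$. Fix $e\in B$ and condition on $e\subseteq F$. With probability at least $1-6tp-2t^2p^2\ge1/2$, the set $F\setminus e$ avoids $C_1\cup C_2$, avoids all neighbours of the ends of $e$ in $H\cup B$, and contains no edge of $H-C_1$ or of $B$. Then $F$ is an $S$-witness. These events are disjoint for distinct $e$, so $F$ is a witness with probability at least $|B|p^2/2=\Omega(|S|/\Phi)$. Apply Lemma 2.3 for each of the $O(\log n)$ values of $p$. □

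The lower bounds need three lemmas.

**Lemma 2.5** *If $H$ is nonempty, it has a subgraph of maximum degree at most $\theta=\theta(H)$ with at least $\theta^2/8$ edges.*

**Proof:** Assume $\theta\ge2$ and take a maximal subgraph $J$ with $\Delta(J)\le\theta$. Every edge of $H\setminus J$ meets a vertex of $J$-degree $\theta$. If $e(J)<\theta^2/8$, there are at most $\theta-1$ such vertices, and they meet all but at most $(\theta-1)^2$ edges. This contradicts the minimality of $\theta$. □

A *$y$-trap* is either a set of at least $y/2$ vertices, or a graph with maximum degree at most $y$ and at least $y^2/10$ edges. A set is *caught* by the trap if it contains a vertex of the trap in the first case, and an edge in the second.

**Lemma 2.6** *Let a $y$-trap lie in a set $A$. A uniformly random subset of $A$ of a given size, at least $\rho|A|$, is caught with probability at least $1-2e^{-\rho y/120}$.*

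**Proof:** We may assume $\rho y\ge2$. Keep each element independently with probability $p=\rho/2$. The resulting set has size at most $\rho|A|$ with probability at least $1/2$. By monotonicity it suffices to show that it escapes with probability at most $e^{-py/60}$. This is clear for the first kind of trap. For the second, the expected number of edges is $E\ge y^2p^2/10$, and Janson's inequality [4] gives the bound $\exp(-E/(2+4yp))\le e^{-py/60}$. □

**Lemma 2.7** *If $\kappa=\kappa_H(t)>0$, then $H$ contains $a$ vertex-disjoint stars with $d$ leaves each, where $ad\ge\kappa/(6\ell)$ and $d\le\lceil\kappa/t\rceil$.*

**Proof:** Let $T$ be the vertex set of a maximum matching. If $|T|\ge2\kappa/3$, take that matching. Otherwise take a largest star forest with centers in $T$, leaves outside $T$, and at most $\lceil\kappa/t\rceil$ leaves at each center. By the max-flow min-cut theorem its number of edges is
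$$\lceil\kappa/t\rceil\,|X|+|N_H(T\setminus X)\setminus T|$$
for some $X\subseteq T$. If $|X|>t$, this is at least $\kappa$. If $|X|\le t$, then
$$\kappa\le|X|+v(H-X)\le|T|+|N_H(T\setminus X)\setminus T|,$$
so it is at least $\kappa/3$. Round the star sizes down to powers of 2, and keep the size that carries the most edges. □

To prove the lower bounds we relabel $H_0$ and $H_1$ so that every query that could distinguish them contains a common edge. As in the arguments for stars and cliques in [2], large queries are handled by randomness and the others individually. The new difficulty is to find enough edges for the second task in an arbitrary graph, and enough room to place them.

**Proof of Theorem 2.2(b) and (c):** Let $D$ be the set of the $m$ pairs and $W=V(D)$. Let $K=H_0-W=H_1-W$. For $X\subseteq W$, let $\Gamma(X)$ be the set of neighbours of $X$ outside $W$, which is the same in both graphs.

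Put $M=5m\ell$ in case (b). Put $M=5\ell$ and $k=\lfloor\sqrt n\rfloor$ in case (c). Let $L=M^3$ and $\varphi=\varphi(H_0,H_1)$. In case (c) we have $\varphi m\le n^2$ by (2). It therefore suffices to defeat any family of $Q$ queries with
$$1\le Q\le\min\{\varphi,n^2\}/L^{30}.$$
We call the elements of queries *points*, and construct a bijection $f$ from vertices to points. A query is *dead* if it contains the image of a common edge. Our aim is to kill every query that contains $f(e)$ for some $e\in D$. Then $f(H_0)$ and $f(H_1)$ receive the same answers.

For each of the $\ell$ powers of two $s\le n$, *class $s$* consists of the queries with $s\le|F|<2s$. Put $w_s=Qs^2/n^2$, and call the class *negligible* if $mw_s\le1/L$. In both cases $Qm\le n^2/L^{29}$, so every other class has $s\ge L^{14}$. For such a class let
$$D_s=\{e\in D: t(e)\le Ln/s\},\qquad t_s=\lceil L^6n/s\rceil,\qquad \kappa_s=\kappa_K(t_s).$$

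*Step 1: dividing the work.* We claim that every nonempty $B\subseteq D_s$ satisfies
$$\kappa_s+|\Gamma(V(B))|\ge2L^{10}w_s|B|. \tag{3}$$
Note that $t_s\ge2m$. At least half of $B$ forms a $2t_s$-probe $B'$ for one of the two graphs, say $H$. Hence
$$Z:=\kappa_H(2t_s)+|N_H[V(B')]|\ge\frac{\varphi|B|}{8t_s^2}\ge L^{17}w_s|B|.$$
Deleting $W$ shows that $Z\le\kappa_s+|\Gamma(V(B))|+4m$. Also $Z\ge8m$, by (1) in case (c) and because $w_s\ge L^{-2}$ in case (b). This proves (3).

Let $B_s$ be a maximal, possibly empty, subset of $D_s$ with $|\Gamma(V(B_s))|\le L^{10}w_s|B_s|$. By (3) and maximality,
$$L^{10}w_s|B_s|\le\kappa_s,\qquad |\Gamma(V(B))|\ge L^{10}w_s|B|\quad\text{for all }B\subseteq D_s\setminus B_s. \tag{4}$$

Let the weight $w(e)$ be the sum of $w_s$ over all $s$ with $e\in D_s\setminus B_s$. Summing over $s$ gives $|\Gamma(V(B))|\ge L^9w(B)$ for all $B\subseteq D$. By the fractional form of Hall's theorem, each $e$ can draw an amount $L^9w(e)$ from the vertices of $\Gamma(e)$, with each vertex supplying at most 1 in total. Credit each amount to an end of $e$ adjacent to its supplier, and let $c(x)$ be the total credit of $x$. Then
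$$L^9w(D[X])\le\sum_{x\in X}c(x)\le|\Gamma(X)|\qquad\text{for all }X\subseteq W. \tag{5}$$
Thus every nonempty $X$ contains a vertex $x$ whose edges in $D[X]$ have total weight at most $2c(x)/L^9$. Removing such vertices one at a time and reversing the order, we order $W$ so that the edges from each $x$ to earlier vertices have total weight at most $2c(x)/L^9$.

*Step 2: placing $W$.* Let $\lambda_s(u,u')$ count the queries of class $s$ containing the points $u$ and $u'$. Its sum over all $u,u'$ is at most $4n^2w_s$. So at least $0.9n$ points $u$ are *good*, meaning that $\sum_{u'}\lambda_s(u,u')\le40\ell nw_s$ for all $s$.

We place $W$ in the above order, on good points. The *load* $r(x)$ is the sum of $\lambda_s(f(x),f(x'))$ over all earlier $x'$ and all $s$ with $xx'\in D_s\setminus B_s$. Averaged over the position of $x$, it is at most $80\ell c(x)/L^9$. Hence at least $n/2$ unused good points give $r(x)\le c(x)/L$. Choose $f(x)$ uniformly among them. By (5) and Hall's theorem there are disjoint sets $P_x\subseteq\Gamma(x)$ with $|P_x|=Lr(x)$.

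For $e\in D$, the expected number of queries of class $s$ containing $f(e)$ is at most $16w_s$. Let $\mathcal R_s$ be the family of queries of class $s$ that contain the image of a pair of $D_s$. By Markov's inequality, with high probability:

- no query of a negligible class contains the image of a pair of $D$;
- $|\mathcal R_s|\le Lw_s|D_s|$ for all $s$, and at most $Lw_s|B_s|$ members of $\mathcal R_s$ contain the image of a pair of $B_s$.

A query of a non-negligible class $s$ contains at least $j=\lceil s/4\rceil$ points of $f(W)$ with probability at most $\binom{2m}{j}(4s/n)^j\le2^{-j}$. Fix a placement for which this never happens and both properties hold.

Let $U_s$ be the set of points outside $f(W)$ that lie in more than $s/L$ members of $\mathcal R_s$. Then $|U_s|\le2L|\mathcal R_s|$. A member of $\mathcal R_s$ is *crowded* if it has at least $s/4$ points in $U_s$. Otherwise it has at least $s/2$ points outside $U_s\cup f(W)$, which we call *light*.

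In case (c) no query is crowded, because $|\mathcal R_s|\le s/L$. For $s\le k$ this follows from $Qm\le6k^3/L^{30}$ and $n\ge k^2$. For $s>k$ it follows from (3), whose left side is at most $2k$.

*Step 3: large queries.* Extend $f$ to a uniformly random bijection. Independently, give each point outside $f(W)$ one of $M$ colours at random, and let each vertex inherit the colour of its point. The vertices outside $W$ are then also coloured independently and uniformly. We use a colour $0$, three colours $(s,1),(s,2),(s,3)$ for each class, and in case (b) a colour $(s,e)$ for each class and each $e\in D$.

The vertices of $W$ and of colour 0 will not move. Every other colour class will be permuted on its own points, so the remaining steps do not interfere with each other. The Chernoff estimates below have exponents $\Omega(M^2)$, which allows union bounds over all queries and vertices.

If $t(e)\ge100m$, there is a $t(e)$-trap outside $W$ that kills every query containing $f(e)$ that it catches. Indeed, if $t(e)$ is the degree of an end $x$ of $e$, take $\Gamma(x)$. Otherwise take the graph of Lemma 2.5 and delete $W$, losing at most $t(e)^2/50$ edges.

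Suppose that a query of a non-negligible class $s$ contains $f(e)$, with $e\notin D_s$. Then $t(e)>Ln/s\ge L$, so $t(e)\ge100m$ in both cases. With high probability the query has at least $s/(2M)$ points of colour 0. By Lemma 2.6 their preimage is caught with probability at least $1-2e^{-M^2/240}$. So with high probability all these queries are dead, and only the families $\mathcal R_s$ remain.

*Step 4: uncrowded queries.* With high probability each uncrowded member of $\mathcal R_s$ has at least $s/(4M)$ light points of each colour. A light point lies in at most $s/L$ members. By Hall's theorem, we can give each of these queries two *private* points of each colour, distinct for distinct queries of the class.

Charge a query that contains the image of a pair of $D_s\setminus B_s$ to the later end $x$ of that pair. At most $r(x)$ queries are charged to $x$, and with high probability $P_x$ has at least $r(x)$ vertices of colour $(s,1)$. Moving them to private points kills these queries.

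Let $\Lambda$ be the number of the other uncrowded queries, and assume $\Lambda\ge1$. By (4), $\Lambda\le\kappa_s/L^9$. Lemma 2.7, applied to $K$ and $t_s$, gives $a$ stars with $d$ leaves each and $ad\ge\kappa_s/(6\ell)\ge L^8\Lambda$.

If $d<L$, then $K$ has a matching of size $L^7\Lambda$. With high probability $\Lambda$ of its edges have both ends of colour $(s,2)$, and we move them to private points.

If $d\ge L$, then $d\le2\kappa_s/t_s$, so $a\ge L^5n/s$. With high probability at least $a/L$ stars have a center of colour $(s,2)$ and at least $d'=\lceil d/L\rceil$ leaves of colour $(s,3)$. Let $g(u)$ be the number of our $\Lambda$ queries that contain $u$. Form a set $X$ by choosing each light point of colour $(s,2)$ independently with probability
$$\pi(u)=\min\Big\{1,\ \frac Ls\Big(1+\frac{g(u)}{d'}\Big)\Big\}.$$
Its expected size is at most $Ln/s+2L\Lambda/d'\le2a/L^4$. For each query $F$, the sum $\sum_{u\in F\cap X}1/\pi(u)$ has mean at least $s/(4M)$ and terms at most $s/L$. We can therefore fix $X$ with $|X|\le a/L$ so that all these sums are at least $s/(8M)$.

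Let each query spread a unit of mass over $F\cap X$ in proportion to $1/\pi(u)$. A point $u$ receives at most $8Mg(u)/(s\pi(u))\le d'$; when $\pi(u)=1$ this uses $g(u)\le s/L$. By the integrality of flows, each query can be assigned to one of its points in $X$, with at most $d'$ queries per point. Place centers on $X$. For each query, place a leaf of its assigned center on a private point of colour $(s,3)$. This kills the $\Lambda$ queries and completes case (c).

*Step 5: crowded queries.* We are in case (b). Fix $s$ and $e\in D_s$ such that some crowded query contains $f(e)$. Let $U$ be the set of points of $U_s$ with colour $(s,e)$. With high probability every crowded query contains at least a fraction $\rho=s/(8M|U|)$ of $U$. Since $|U|\le L^3w_s$, we have $1/\rho\le L^4Qs/n^2$.

Put $y=\lceil L/\rho\rceil$. From $Q\le n^2/L^{30}$ we get
$$2y^2\le8L^2\cdot\frac{L^4Qs}{n^2}\cdot\frac{8M|U|}{s}\le|U|.$$
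The probe $\{e\}$ shows that $\varphi\le2n\,t(e)^2$. Together with $Q\le\varphi/L^{30}$ and $s\le Ln/t(e)$, this gives
$$L\le y\le 2L^5Qs/n^2\le t(e)/L^2.$$
In particular the trap of Step 3 exists. We claim that it contains a $y$-trap on at most $2y^2$ vertices, all of colour $(s,e)$.

If it is a set, this follows from Chernoff's bound. If it is a graph, Chebyshev's inequality shows that, with probability $1-O(M/t(e))$, at least $t(e)^2/(20M^2)$ of its edges have both ends of this colour. The error is $o(1)$ even when summed over all colours. Split these edges into $2t(e)$ matchings. The $y$ largest contain at least $y^2$ edges, and we keep exactly $y^2$.

Extend the vertex set of this $y$-trap to a set of $|U|$ vertices of colour $(s,e)$, and map it onto $U$ at random. By Lemma 2.6, each crowded query containing $f(e)$ survives with probability at most $2e^{-L/120}$. Some choice kills them all. □

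## 3 Subgraphs and Sparse Graphs

In this section the number of isolated vertices is arbitrary.

**Theorem 3.1** *For every nonempty graph $G$, the ratio between $q(\mathcal H_G^-)$ and $\min\{\psi(G),n^2\}$ is bounded in both directions by $(\log n)^{O(1)}$.*

**Theorem 3.2** *Let $d\ge1$, and let $G$ be neither empty nor complete. Suppose that*

*(i) $e(G)\le dk$ and $\Delta(G)\le d\sqrt k$, or*

*(ii) $G$ has an isolated vertex, and a leaf adjacent to a vertex of degree at least $\Delta(G)/d$.*

*Then the ratio between $q(\mathcal H_G)$ and $\min\{\psi(G),n^2\}$ is bounded in both directions by $(d\log n)^{O(1)}$.*

A quadratic lower bound for graphs as in (ii), when the neighbour of the leaf has high degree, was announced in [2].

Write $\Delta=\Delta(G)$, $\theta=\theta(G)$ and $T=\max\{\theta,\Delta\}$. Since $e(G)\le\theta\Delta+\theta^2$ and $\theta\le\lceil\sqrt{e(G)}\rceil$, the number
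$$\psi'=\min_{t\ge T}t^2(\kappa_G(t)+\Delta)$$
is within a factor of 4 of $\psi(G)$.

**Proof of Theorem 3.1:** Apply Proposition 2.4 to the graphs that differ from a copy of $G$ in at most one pair. For every copy $H$ and every pair $e$, the set $\{e\}$ is a probe for $H-e$ of cost at most $4\psi'$. So there are $O(\psi'\log^2n)$ queries that include, for all $H$ and $e$, a set containing $e$ and no edge of $H-e$. Given $H_0,H_1\in\mathcal H_G^-$ and $e\in H_1\setminus H_0$, use a copy $H\supseteq H_0$. The $\binom n2$ pairs also suffice.

For the lower bound, let $e$ be an edge at a vertex of degree $\Delta$. The only probe for the graphs $G-e$ and $G$ is $\{e\}$, and it needs $t\ge T-1$. Its cost is at least
$$t^2\big(\kappa_G(t+1)-2+\Delta+1\big)\ge\psi'/8.$$
Apply Theorem 2.2(b) with $m=1$. □

**Proof of Theorem 3.2:** The upper bound follows from Theorem 3.1. Suppose that two copies differ in $m$ pairs, all of scale at least $T/A$ for an integer $A$. By (1), every $t$-probe among these pairs costs at least
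$$\frac{t^2(\kappa_G(At)+\Delta)}{2Am}\ge\frac{\psi'}{2A^3m}.$$
By Theorem 2.2(b), it suffices to find such copies with $A,m=O(d^2)$. In case (ii), exchange the leaf with the isolated vertex.

In case (i), $k/2\le\theta\Delta+\theta^2$ gives $\theta\ge\sqrt k/(4d)$. Hence all scales are at least $T/(4d^2)$. At least $k/2$ non-isolated vertices have degree at most $4d$. Take one of them, $x$, and a neighbour $w$ of $x$. If $k/2>\Delta+1$, another of them lies outside $N_G[w]$, and exchanging it with $x$ changes between 1 and $16d$ pairs. Otherwise $k=O(d^2)$ and the bound is trivial. □

## 4 Copies of a Given Graph

Let $G$ be nonempty, with $k\le\sqrt n$, and write $\tau=\tau(G)$. Let $\mu$ be the largest integer such that every edge has an end of degree at least $\mu$. Define
$$h=\max\{\theta,\mu\},\qquad \gamma(G)=\min\big\{k/\tau,\ \max\{1,\Delta/h\}\big\}.$$

**Theorem 4.1** *For every nonempty graph $G$ with $k\le\sqrt n$,*
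$$\frac{\varphi(G)}{\gamma(G)^2\log^{100}n}\le q(\mathcal H_G)\le O(\varphi(G)\log^2n).$$
*Moreover, $q(\mathcal H_G)\ge k^{3/2}/\ell^{30}$.*

Clearly $\gamma(G)=O(1)$ if $G$ has a matching of size $\Omega(k)$, or if $\mu=\Omega(\Delta)$. The same holds if $\Delta=O(\sqrt{e(G)})$, because $e(G)\le\theta\Delta+\theta^2$. The range $k\le\sqrt n$ is optimal up to a polylogarithmic factor: a clique has $\gamma=O(1)$ and $\varphi=\Theta(k^2)$, but $O(n\log^2n)$ queries suffice for it [2].

Table 1 gives some values. There $m$ is the least number of pairs in which two distinct copies of $G$ differ.

**Table 1:** $q(\mathcal H_G)$ up to polylog $n$ factors, for $k\le\sqrt n$.

| Non-isolated part of $G$ | Queries |
|---|---|
| matching of size $\Omega(k)$ and $\Delta=O(\sqrt{e(G)})$, e.g. any regular graph | $k\,e(G)/m$ |
| $K_{a,b}$ with $a\le b$ | $b^3/a$ |
| $a$ disjoint stars with $d$ leaves each | $d^3+\min\{a^3,a^2d^2\}$ |

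In the first row every probe has $t=\Omega(\sqrt{e(G)})$ and $\kappa_G(t)=\Theta(k)$, while $H'\setminus H$ is always an $O(\sqrt{e(G)})$-probe. In the second row $m=\Theta(a)$, so (2) gives the upper bound. Exchanging a vertex of the larger side with an isolated vertex attains it. The third row follows from Theorem 3.2(ii), and for $a=d$ it shows that the exponent $3/2$ is best possible.

In the rest of this section $L=\ell^3$. Consider at most $n^2$ queries, at most two graphs $H$, and a set $Y$ of at most $2\sqrt n$ vertices containing their non-isolated vertices. Place the vertices by a uniformly random bijection and colour them red or blue at random. We identify a vertex with its position. With high probability:

**(A)** Every query of size at least $Ln/(2\theta(H))$ contains an edge of $H$ with red ends. For each non-isolated $v$, every query of size at least $Ln/(2d_H(v))$ contains a red neighbour of $v$.

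**(B)** Every query of size at least $L$ has at least half of its points outside $Y$.

Here (A) follows from Lemmas 2.5 and 2.6, applied to the red points of the query. For (B), use the bound $\binom{|Y|}{j}(|F|/n)^j\le2^{-j}$ with $j=\lceil|F|/2\rceil$.

Call a family of queries *thin* if, for every $s$, at most $s/L$ of its members have size at most $s$. By (B), going through a thin family in order of increasing size, we can give each member two private points outside $Y$. We shall move blue vertices to these points, exchanging them with isolated vertices. This preserves (A).

**Proposition 4.2** *Let $\beta=\max\{\tau,\mu,k/\tau\}$. Then $q(\mathcal H_G)\ge k\beta/L^{10}$.*

**Proof:** Consider $Q$ queries, where $1\le Q\le k\beta/L^{10}$. As $\sqrt k\le\beta\le k$, we have $\beta\ge L^2$ and $Q\le n/L^{10}$. Let $C$ attain $\theta$, and put
$$t(v)=\max\{\theta,d(v)\},\qquad w(x)=\sum_{v\in N(x)}t(v)^{-2}.$$
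Separating the terms with $v\in C$ from the others gives
$$\sum_{x\notin C}w(x)\le\frac{|C|}\theta+\frac{2e(G-C)}{\theta^2}\le3. \tag{6}$$

We shall choose a non-isolated $x$ with $w(x)\le48/k$, and compare $G$ with the copy obtained by exchanging $x$ and an isolated vertex $y$. Use the random placement with $H=G-x$ and with $Y$ consisting of $y$ and the non-isolated vertices of $G$. A distinguishing query contains $x$ or $y$, contains some $v\in N(x)$, and contains no edge of $G-x$. Deleting $x$ lowers $\theta$ and each other degree by at most 1, so by (A) its size is at most $Ln/t(v)$.

Let $\mathcal R_1$ consist of the queries that contain $x$ or $y$, contain some $v\in N(x)$, and have size at most $Ln/t(v)$. Let $\mathcal R_2$ consist of those that contain $x$ or $y$ and have size at most $100Ln/k$. Both families have expected size $O(L^2Q/k)$. The expected number of queries of size at most $s$ containing $x$ or $y$ is at most $2Qs/n\le2s/L^{10}$. By Markov's inequality, applied for powers of two $s$, with high probability $\mathcal R_1\cup\mathcal R_2$ is thin and has at most $\beta/L^7$ members.

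*Case 1: $\beta\le100\tau$.* Fix a maximum matching, which has at least $\beta/200$ edges. Say that $x$ *spoils* an edge that contains $x$ or a neighbour of $x$ of degree less than $k/100$. Each edge is spoiled by at most $k/40$ vertices. Since $\theta\le\lceil k/2\rceil$, at least $k/4$ non-isolated vertices lie outside $C$. By (6) and averaging, one of them has $w(x)\le48/k$ and spoils at most half of the matching.

With high probability there are enough unspoiled matching edges with blue ends to move one into each member of $\mathcal R_1\cup\mathcal R_2$. Now take a query of size at most $Ln/t(v)$ that contains $x$ or $y$ and some $v\in N(x)$. If $v$ has not moved, the query is in $\mathcal R_1$. If $v$ has moved, then $d(v)\ge k/100$ and the query is in $\mathcal R_2$. In either case it is dead.

*Case 2: $\beta>100\tau$.* Let $Z$ be a minimum vertex cover. Consider the non-isolated vertices outside $Z$ with a neighbour of degree less than $\beta/4$. There are none if $\beta=\mu$, since vertices outside $Z$ have degree at most $\tau$. There are at most $k/4$ if $\beta=k/\tau$. Also $|Z\cup C|\le k/50$. By (6) we can choose $x\notin Z$ with $w(x)\le48/k$, all of whose neighbours have degree at least $\beta/4$.

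With high probability each $v\in N(x)$ has at least $\beta/20$ blue neighbours outside $Z\cup\{x\}$. Kill each member of $\mathcal R_1$ with a separate such neighbour of its vertex $v$. No neighbour of $x$ moves, so no distinguishing query remains. □

**Proposition 4.3** *If $\varphi=\varphi(G)\ge100k^3/\tau$, then $q(\mathcal H_G)\ge\varphi\tau/(kL^{10})$.*

**Proof:** Take two copies attaining $\varphi$, and let $D$ be the set of the $m$ pairs in which they differ. By (2), $m\le0.06\tau$. So the copies have a common matching of size at least $\tau/3$ that avoids $V(D)$.

For an integer $t\le2k$, any set of between 1 and $t$ pairs of $D$ that have scale at most $t$ and lie in the same copy is a $t$-probe. Its size is therefore at most $3kt^2/\varphi<t$. It follows that at most $6kt^2/\varphi$ pairs of $D$ have scale at most $t$, and
$$\sum_{e\in D}t(e)^{-2}\le24\ell k/\varphi.$$

Given $Q\le\varphi\tau/(kL^{10})$ queries, use the random placement for the two copies. By (A), a query of size more than $Ln/t(e)$ that contains $e\in D$ is answered "yes" for both. Let $\mathcal R$ consist of the other queries containing a pair of $D$. Its expected size is at most $24\ell L^2Qk/\varphi$. For $s\le k$, the expected number of its members of size at most $s$ is at most $Qms^2/n^2\le6s/L^{10}$, by (2). Hence with high probability $\mathcal R$ is thin and $|\mathcal R|\le\tau/L^6$. Kill its members with edges of the matching that have blue ends. □

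**Proof of Theorem 4.1:** The upper bound is Theorem 2.2(a). The last assertion follows from Proposition 4.2, as $\beta\ge\sqrt k$. We prove the first inequality separately for the two terms in the definition of $\gamma$.

For the term $k/\tau$, use Proposition 4.3 if $\varphi\ge100k^3/\tau$. Otherwise $\varphi<100(k/\tau)^2\,\tau k$, and Proposition 4.2 suffices.

For the other term, let $T=\max\{\theta,\Delta\}$. Note that $1\le T/h\le\max\{1,\Delta/h\}$ and $h\le\beta$. If $\varphi<2400T^2k/h$, Proposition 4.2 again suffices. Otherwise take copies $H,H'$ attaining $\varphi$, and let them differ in $m$ pairs. Any nonempty set of at most $T^2$ pairs of $H'\setminus H$ is a $T$-probe. Since $\varphi>3k$, this gives
$$m\le6kT^2/\varphi\le h/400.$$
Each of the $m$ pairs is an edge of one copy, so its scale in the other is at least $\max\{\theta,\mu-m\}\ge100m$. Theorem 2.2(c) applies. □

## 5 An Exceptional Graph

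The next theorem, with $n=k^2$, shows that the factor depending on $\gamma$ cannot be removed from Theorem 4.1.

**Theorem 5.1** *For infinitely many $k$ and all $n\ge k$, there is a graph $G$ with $k$ non-isolated vertices such that $\varphi(G)=\Omega(k^{2.1})$ and $q(\mathcal H_G)=O(k^{2.09}\log^2n)$.*

**Proof:** Let $b$ be a large tenth power. Take a connected graph on a set $Z$ of $b^8$ vertices with all degrees $(1+o(1))b^2$ and no nontrivial automorphism. A random graph has these properties [6]. Subdivide each edge once to obtain $R_0$. Let $R$ consist of two disjoint copies of $R_0$. Its only nontrivial automorphism is the involution $\sigma$ that exchanges them.

Partition $Z$ into sets $Z_1,\dots,Z_b$ of size $b^7$. Choose disjoint sets $A$ and $I$ of subdividing vertices of $R_0$, with $|A|=b^2$ and $|I|=b^{9.5}$. Choose $I_1,\dots,I_b\subseteq I$ with $|I_i\setminus I_j|\ge|I|/8$ for $i\ne j$; random subsets will do. To form $G$, add $2b$ *hubs* $x_i,y_i$ with
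$$N(x_i)=Z_i\cup\sigma Z_i\cup A,\qquad N(y_i)=I_i\cup\sigma I_i\cup Z_i.$$
Then $k=\Theta(b^{10})$, $\theta=O(b^5)$, and the other vertices have degree $O(b^2)$. Let $\sigma$ fix the hubs.

*The value of $\varphi$.* By symmetry it suffices to consider a $t$-probe $B\subseteq\sigma G\setminus G$. Suppose that at least half of its pairs meet the hubs $x_i$. Then $|B|\le2b^3$ and $t\ge b^7$. We have $\kappa_G(t)=\Omega(b^{10})$ for $t\le b^8$, and $\kappa_G(t)=\Omega(b^8)$ always. So the cost is $\Omega(b^{21})$. Otherwise at least half of the pairs meet the hubs $y_i$, and they have distinct ends in $\sigma Z$. Then $t=\Omega(b^{9.5})$ and $|N_G[V(B)]|=\Omega(b^2|B|)$, and the cost is again $\Omega(b^{21})$.

*Reduction to one kind of pair.* By Proposition 2.4 we need only distinguish copies $H,H'$ with $\varphi(H,H')>cb^{20}$, for a large constant $c$. For such copies no vertex $x$ has $t/10$ neighbours in $H'\setminus H$, where $t=\max\{d_H(x),b^6\}$. Otherwise $\lceil t/20\rceil$ of these edges, chosen to end at non-hubs of $H$, would form a $t$-probe of cost $O(b^{20})$. The same holds with the copies exchanged, so they have the same hubs. They also agree on pairs of non-hubs, since such a pair would be an $O(b^5)$-probe of cost $O(b^{20})$.

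Name the vertices so that $H=G$. Then $H'$ is obtained from $G$ or $\sigma G$ by permuting the hubs. Under a nontrivial permutation, some hub takes the role of another hub of the same kind, or some $x_i$ takes the role of a $y_j$. Either gives it too many new neighbours. Thus $H'=\sigma G$.

*The queries.* Choose $r=\lceil400b^{0.1}\ln n\rceil$ independent random sets $P\subseteq V$, each containing every vertex independently with probability $b^{-0.1}$. Call $P$ *balanced* for $X$ if $|P\cap X|$ is within a factor of 2 of its mean. If $|X|\ge b$, the probability that a tenth of the sets are unbalanced for $X$ is at most
$$2^r\exp\big(-r|X|b^{-0.1}/100\big)\le n^{-2|X|}.$$
Fix a choice for which this happens for no such $X$. For each $P$ consider two product distributions, where $\epsilon$ is a small constant:

1. Vertices of $P$ are chosen with probability $\epsilon b^{-9.4}$, and no others are chosen.
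2. Vertices of $P$ are chosen with probability $\epsilon b^{-6.6}$, and the others with probability $\epsilon b^{-7}$.

Apply Lemma 2.3 to each distribution, with $\Phi$ a large multiple of $b^{20.8}$. This uses $O(b^{20.9}\log^2n)$ queries.

Given the pair $G,\sigma G$, take a set $P$ that is balanced for $\{y_1,\dots,y_b\}$, for $\sigma A$ and for $I\cup\sigma I$. At least $b^{0.9}/2$ indices have $y_i\in P$. Call such an index *rich* if $|(Z_i\cup\sigma Z_i)\cap P|>b^{6.6}$, and *poor* otherwise.

Suppose that at least half are rich. Exchanging the copies if necessary, we find a set $B\subseteq\sigma G\setminus G$ of $\Theta(b^{7.5})$ pairs $y_iu$ inside $P$. Let $S$ consist of the hubs, $Z\cup\sigma Z$ and $N_G[V(B)]$, so that $|S|=O(b^{9.5})$. The ends of $e\in B$ have $O(b^{9.4})$ neighbours in $P$. Under the first distribution, given $e\subseteq F$, with probability at least $1/2$ the rest of $F$ avoids these neighbours, the hubs and $Z\cup\sigma Z$. These events are disjoint, so $F$ is an $S$-witness with probability $\Omega(b^{7.5-18.8})=\Omega(|S|/b^{20.8})$.

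Suppose instead that at least half are poor. Let $B$ consist of the $\Omega(b^{2.8})$ pairs $x_iv$ with $i$ poor and $v\in\sigma A\cap P$. Let $S$ be the set of all non-isolated vertices. Under the second distribution, a pair $e\in B$ lies in $F$ with probability $\Omega(b^{-13.6})$. Since $i$ is poor, the expected number of neighbours of its ends in $F$ is $O(\epsilon)$. With probability $1-o(1)$, the set $F\setminus e$ contains no hub, no vertex of $\sigma A$ and no edge of $R$. So $F$ is an $S$-witness with probability $\Omega(b^{2.8-13.6})=\Omega(|S|/b^{20.8})$.

In both cases one of our queries distinguishes the two copies. □

## 6 Concluding Remarks

- We have not tried to optimize the powers of $\log n$. Our results identify graphs that need $n^2/\mathrm{polylog}\,n$ queries. The description of those that need $\Theta(n^2)$, asked for in [2], remains open.
- By Theorem 5.1, a formula valid for all graphs must take non-uniform queries into account. It would be interesting to know whether $\varphi$ gives the right answer for all forests, or all planar graphs, with $k\le\sqrt n$.
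- For $k>\sqrt n$, Theorem 2.2(b) loses a power of the number of pairs in which two copies differ. Cliques show that some loss is necessary. The general behaviour of graphs of large minimum degree in this range is not determined here.
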